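# Worst-Case Spatial Equalization of $L$ Paths with Unbounded Delay Spread Takes Exactly $\lfloor L/2\rfloor+1$ Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial equalization (SE) in a wideband fluid antenna system places $N$ antennas so as to maximize the combined gain at the weakest frequency. This work determines how many antennas SE needs in the worst case. We consider $L$ plane-wave paths on a fixed linear aperture and a fixed band, with beam squint, perfect channel knowledge and no mutual coupling. The benchmark is a receiver that may reposition its antennas separately for each frequency.

First, we prove that the loss against this benchmark is bounded uniformly over all path gains, angles and delays if and only if $N>L/2$. A fixed array needs $N\ge L$. One fluid antenna added to $\lfloor L/2\rfloor$ closely spaced fixed antennas is enough, although the bound on the loss is not explicit.

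Second, below the threshold we find the exact order of the worst-case loss in the delay-bandwidth product $T$ in two cases. It is $T^{2/(N-1)}$ for $N\ge2$ and $L\in\{2N,2N+1\}$, and $T^{2(\lfloor L/2\rfloor-1)}$ for $N=2$ and $L\ge4$.

Third, we consider $L\ge3$ Rayleigh paths with uniform delays. For almost all angles, $N\ge L/2$ antennas attain the full diversity order $L$ uniformly in $T$. For an open set of angles, $N<L/2$ antennas leave an outage floor as $T\to\infty$.

**Index Terms:** Fluid antenna system, spatial equalization, deep fading, fundamental limits, phase retrieval.

## I. Introduction

Wideband links must remain reliable on all of their subcarriers, and every antenna added for this purpose costs a radio-frequency chain. The fluid antenna system (FAS) obtains spatial diversity by changing antenna positions instead [2], [3]. On a narrowband channel, one antenna can simply move to the strongest point of the aperture. On a wideband channel, all frequencies must share the same positions.

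Dong, Wan, Li, Qiu and Caire [1] observed that moving an antenna then tends to carry a fade to another frequency. They introduced spatial equalization (SE), which chooses several positions jointly to maximize the weakest combined gain, and solved it by mixed-integer programming and by a greedy method. In their simulations, 12 optimized antennas outperform 16 equally spaced ones. Their results leave open how far the number of antennas can be reduced before deep fades become unavoidable.

Other work on wideband FAS does not answer this question. Zhu et al. [4] showed that a single antenna can give every delay tap its maximal gain and an arbitrary phase. Their result assumes an unbounded region, rationally independent direction cosines and frequency-independent steering vectors. Hong et al. [5] designed a port selection metric for multicarrier systems. Irshad et al. [6] found numerically that the advantage of movable arrays shrinks as subcarriers are added. We know of no earlier guarantee that covers all $L$-path channels with fewer than the $L$ antennas suggested by linear algebra.

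A null at $N$ antennas imposes $2N$ real equations on $L-1$ relative path phases. Counts of this kind are familiar from phase-only null steering [7] and the localization of constrained signals [8], and they suggest a threshold near $L/2$. However, a count applies only to generic path magnitudes and gives no lower bound on the gain. It also misses the channels with $2N$ paths that, as we show, defeat every placement.

This paper settles the question in three parts.

1. *Achievability:* With $\lfloor L/2\rfloor$ closely spaced fixed antennas and one fluid antenna, every frequency receives a constant fraction of its peak gain over the aperture. The constant depends only on $L$, the aperture and the band. With two fluid antennas, the fixed spacing can be anything below half the shortest wavelength.
2. *Converse:* With $N\le L/2$ antennas, the worst-case loss grows without bound with the delay spread, even if all antennas are fluid and optimally placed. For $N\ge2$, we find its exact order when $L\le2N+1$ or $N=2$.
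3. *Rayleigh fading:* For $L\ge3$, the condition $N\ge L/2$ is necessary and sufficient for full diversity to hold uniformly in the delay spread for almost all angles.

The achievability proof uses the zero-flipping argument of one-dimensional phase retrieval [9]. We apply it to a polynomial invariant that does not depend on the delays and remains meaningful when angles merge. The resulting constant comes from compactness and may be very small. We therefore also give an explicit bound for equally spaced wavenumbers with small beam squint.

Section II gives the model. Section III treats $N>L/2$, and Section IV treats $N\le L/2$ and Rayleigh fading. Section V concludes, and the appendices contain the proofs.

*Notation:* Vectors are bold and $j=\sqrt{-1}$. For an analytic function $f$, we write $f^*(s)=\overline{f(\bar s)}$. The norm $\|q\|$ of a polynomial is the Euclidean norm of its coefficients. Unless stated otherwise, the positive constants $c,C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $N$, $L$, the aperture and the band. Throughout, $m=\lfloor L/2\rfloor$.

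## II. System Model

### A. Space-Frequency Channel

We use the channel model of [1], written in terms of the absolute angular frequency and with unit speed of light:

$$
g(r,\omega)=\sum_{l=1}^{L}\alpha_l\,e^{j\omega(\tau_l+u_lr)},\qquad r\in[0,W],\quad \omega\in\Omega=[\omega_-,\omega_+]. \tag{1}
$$

Here $W>0$ and $0<\omega_-<\omega_+$. Path $l$ has gain $\alpha_l\in\mathbb C$, delay $\tau_l\in[0,\tau_{\max}]$ and direction cosine $u_l\in[-1,1]$. Gains may vanish and angles may coincide. The spatial phase $\omega u_lr$ depends on frequency, so beam squint is included.

The bandwidth is $B=\omega_+-\omega_-$, and the delay-bandwidth product is $T=B\tau_{\max}/(2\pi)$. The aperture and the band are fixed, so $T\to\infty$ means that the delay spread grows.

### B. Equalization Efficiency

For a placement $\mathbf r\in[0,W]^N$, the gain after maximum ratio combining and the peak gain over the aperture are

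$$
S(\mathbf r,\omega)=\sum_{n=1}^N|g(r_n,\omega)|^2,\qquad P(\omega)=\max_{0\le r\le W}|g(r,\omega)|^2 .
$$

With continuous positions and frequencies, the optimal value of the SE problem of [1] is

$$
\Gamma_N(g)=\max_{\mathbf r}\,\min_{\omega\in\Omega}S(\mathbf r,\omega).
$$

Exchanging the maximum and the minimum gives $N\min_\omega P(\omega)$. This is the value for a receiver that may use a different placement at each frequency.

**Definition 1.** The worst-case *equalization efficiency* is

$$
\eta(N,L,T)=\inf_g\frac{\Gamma_N(g)}{N\min_{\omega\in\Omega}P(\omega)}\in[0,1], \tag{2}
$$

where the infimum is over all channels (1) with a positive denominator. Its reciprocal is the worst-case *loss*.

At fixed $T$, both terms of the ratio are continuous in the channel parameters. Requiring distinct angles and nonzero gains would therefore not change $\eta$.

If the $u_l$ are distinct, the functions $e^{ju_lx}$ are linearly independent on $[0,\omega_-W]$. Hence there is $c_{\mathbf u}>0$ such that, for all delays,

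$$
P(\omega)\ge c_{\mathbf u}\|\boldsymbol\alpha\|^2,\qquad\omega\in\Omega. \tag{3}
$$

## III. Equalization with More than $L/2$ Antennas

This section first isolates a quantity that the delays cannot change. It then uses that quantity to place the antennas.

### A. A Delay-Independent Invariant

Let $U(s)=\prod_l(s-u_l)$ and $U_l(s)=\prod_{k\ne l}(s-u_k)$. For a polynomial $q$ of degree less than $L$, define

$$
h_q(x)=\frac1{2\pi j}\oint_{|s|=2}\frac{q(s)}{U(s)}\,e^{jsx}\,ds. \tag{4}
$$

This function is entire. It and its derivatives are jointly continuous in $(\mathbf u,q,x)$, even where angles coincide. Expanding $q/U$ at infinity shows that, for $q\ne0$,

$$
\text{the order of vanishing of }h_q\text{ at }0\text{ is }L-1-\deg q. \tag{5}
$$

Put $q_\omega=\sum_l\alpha_le^{j\omega\tau_l}U_l$. The residue theorem and the bound $|U|\ge1$ on the contour give

$$
g(r,\omega)=h_{q_\omega}(\omega r),\qquad P(\omega)\le C\|q_\omega\|^2. \tag{6}
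$$

Since $U$ divides $U_lU_k$ whenever $l\ne k$,

$$
q_\omega q_\omega^*\equiv\sum_l|\alpha_l|^2U_l^2\pmod U. \tag{7}
$$

The right side depends on neither the frequency nor the delays.

**Definition 2.** A *profile* is a pair $p=(\mathbf u,R)$, where $\mathbf u\in[-1,1]^L$ and $R$ is a polynomial with $\deg R<L$ and $\|R\|=1$. Its *fading family* is

$$
\mathcal K_p=\{q:\ \deg q<L,\ \|q\|=1,\ (qq^*\bmod U)\in\mathbb C R\}.
$$

By (7), every channel has a profile $p$ such that $q_\omega/\|q_\omega\|\in\mathcal K_p$ whenever $q_\omega\neq0$. If the remainder in (7) is zero, any $R$ will do.

**Lemma 1.** Let $L=2m+1$, let $p$ be a profile, and let $0<d<\pi$. Each of the following conditions is satisfied by only finitely many $q\in\mathcal K_p$, up to scalar multiples:

(i) $h_q$ vanishes to order at least $m$ at $0$;

(ii) $h_q(nd)=0$ for $0\le n<m$.

*Proof:* See Appendix A. ∎

Thus $m$ antennas can all fade together, but at each frequency only in finitely many ways. The remaining antennas need only avoid the zeros of those fields.

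### B. Achievability

**Theorem 1.** Fix $L$, $W$ and $\Omega$.

(a) There are a spacing $\delta>0$, a finite set of ports $\mathcal R\subset(m\delta,W]$ and a constant $c>0$ with the following property. For every channel (1), with any delay spread, some $r\in\mathcal R$ satisfies

$$
\sum_{n=0}^{m-1}|g(n\delta,\omega)|^2+|g(r,\omega)|^2\ge cP(\omega)\qquad\text{for all }\omega\in\Omega. \tag{8}
$$

(b) Let $0<\delta<\pi/\omega_+$ with $(m-1)\delta\le W$, and let $J,J'\subset[0,W]$ be closed intervals of positive length. Then (8) holds with the single fluid antenna replaced by two, placed in $J$ and $J'$. The constant now also depends on $\delta$, $J$ and $J'$.

(c) A single placement of $N$ antennas with $S(\mathbf r,\omega)\ge cP(\omega)$ for some $c>0$, all channels and all $\omega\in\Omega$ exists if and only if $N\ge L$.

*Proof:* Lemma 1 gives a good position for each profile, and compactness makes the bound uniform. See Appendix A. ∎

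**Remark 1.** The positions in (a) and (b) depend only on the angles and path magnitudes. They need no update when the phases or delays change. The spacing in (a) may be far below a wavelength. Part (b) permits nearly half-wavelength spacing and arbitrarily short ranges of movement, at the cost of one antenna.

### C. An Explicit Bound on a Wavenumber Grid

For equally spaced wavenumbers, two uniform arrays give a guarantee with a moderate constant. Let $\omega_c$ be the center of the band, $\lambda_c=2\pi/\omega_c$ and $\beta=B/\omega_c$.

**Theorem 2.** Let $L$ be even, let $u_l=u_1+(l-1)\Delta$ with $\Delta>0$, and let $W\ge\lambda_c/\Delta$. For $L/2<N<L$, put $k=\lceil L/(2N-L)\rceil$. Consider the two arrays with $n=L/2$ and $n=N$ antennas at the positions $i\lambda_c/(n\Delta)$, $0\le i<n$. For all gains and delays, one of these arrays satisfies

$$
\min_{\omega\in\Omega}\frac{S(\mathbf r,\omega)}{n}\ \ge\ 2\left(\sin\frac{\pi}{4k+2}-\big(e^{\pi\beta L/4}-1\big)\right)_+^2\|\boldsymbol\alpha\|^2, \tag{9}
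$$

where $(x)_+=\max(x,0)$.

*Proof:* See Appendix B. ∎

Both spacings are at least $\lambda_c/2$, because $(L-1)\Delta\le2$. For $N=3L/4$ and $\beta L\to0$, the gain per antenna is at most $7.2$ dB below the total path power at every frequency. Every fixed array with fewer than $L$ antennas has an exact null on some channel of the same class.

## IV. Limits with at Most $L/2$ Antennas

This section constructs channels whose path phases can put a null on all antennas, wherever they are. A large delay spread then produces nearly those phases somewhere in the band.

### A. Channels with Steerable Nulls

**Lemma 2.** Let $L\ge2N$ and $X=\omega_+W$. There are distinct $u_l\in(-1,1)$, magnitudes $a_l>0$ and a $C^1$ map $\boldsymbol\phi:[0,X]^N\to\mathbb R^L$ such that

$$
\sum_la_le^{j(\phi_l(\mathbf x)+u_lx_n)}=0\qquad\text{for all }\mathbf x\in[0,X]^N,\ 1\le n\le N. \tag{10}
$$

If $L=2N$, the paths can be indexed by $\pm1,\dots,\pm N$ so that $\phi_{-i}=-\phi_i$. If $L>2N$, such a map exists for all $(\mathbf u,\mathbf a)$ in a nonempty open set.

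*Proof:* See Appendix C. ∎

### B. Decay of the Efficiency

**Theorem 3.** Let $L\ge2N$. If $N=1$, then $\eta(1,L,T)=0$ for all large $T$. If $N\ge2$, then for $T\ge1$,

$$
c\,T^{-2(m-1)/(N-1)^2}\le\eta(N,L,T)\le C\,T^{-2/(N-1)}. \tag{11}
$$

The lower bound gives the exact order in the following cases:

$$
\eta(N,L,T)=\Theta\big(T^{-2/(N-1)}\big)\quad\text{for }N\ge2,\ L\in\{2N,2N+1\},
$$

$$
\eta(2,L,T)=\Theta\big(T^{-2(m-1)}\big)\quad\text{for }L\ge4 .
$$

*Proof:* The upper bounds are proved in Appendix C and the lower bound in Appendix D. ∎

Theorems 1 and 3 together give the threshold.

**Corollary 1.** $\inf_{T}\eta(N,L,T)>0$ if and only if $N\ge\lfloor L/2\rfloor+1$.

Thus one fluid antenna lowers the required number of antennas from $L$ to $\lfloor L/2\rfloor+1$. Making the others fluid does not lower it further, whatever positioning algorithm is used.

**Remark 2.** The converse also applies to the discrete program of [1], which has $K$ subcarriers with spacing $B/K$. For the channel behind the upper bound in (11), passing to the nearest subcarrier changes $g$ by $O(T/K)$. Taking $T=K^{(N-1)/N}$ gives efficiency $O(K^{-2/N})$ for $N\ge2$ and every set of ports. This choice respects the condition $B/K\le2\pi/\tau_{\max}$ imposed in [1].

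### C. Rayleigh Fading

Fix the angles. Let the $\alpha_l$ be i.i.d. $\mathcal{CN}(0,1)$ and, independently, let the $\tau_l$ be i.i.d. uniform on $[0,\tau_{\max}]$. Define the outage probability $P_{\rm out}(\varepsilon,T)=\Pr\{\Gamma_N(g)<\varepsilon\}$.

**Theorem 4.** Let $L\ge3$.

(a) Suppose that $N>L/2$ and the $u_l$ are distinct, or that $N=L/2$ and the $u_l$ are linearly independent over $\mathbb Q$. Then there is a constant $C_{\mathbf u}$ such that

$$
\sup_TP_{\rm out}(\varepsilon,T)\le C_{\mathbf u}\,\varepsilon^L\qquad\text{for all }\varepsilon>0 .
$$

(b) If $N<L/2$, there are $p_0>0$ and a nonempty open set of vectors $\mathbf u$ for which

$$
\liminf_{T\to\infty}P_{\rm out}(\varepsilon,T)\ge p_0\qquad\text{for all }\varepsilon>0 .
$$

*Proof:* See Appendix E. ∎

The exponent $L$ in (a) is optimal, since $\Gamma_N(g)\le NL\|\boldsymbol\alpha\|^2$. The floor in (b) persists after averaging over independent uniform angles.

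**Remark 3.** Lemma 2 uses a narrow angular cluster, but the obstruction also occurs with a wide angular spread. Put one path of magnitude $1$ at each of $u=0$ and $u=1$. Put two paths of magnitude $\frac12\binom Nk$ at $u=k/N$ for each $0<k<N$.

The phases of these $2N$ paths can produce all the coefficients of $\prod_n(t-e^{jx_n/N})$ as a polynomial in $t$. Hence phases satisfying (10) exist for every $\mathbf x\in\mathbb R^N$. The argument of Appendix E-B then gives $\Gamma_N(g)\to0$ almost surely for uniform delays. Meanwhile, Parseval's identity gives $P(\omega)\ge2$ whenever $\omega_-W\ge2\pi N$.

## V. Conclusion

On a fixed linear aperture and band, SE has a uniformly bounded loss on $L$-path channels exactly when $N>L/2$. This roughly halves the requirement of a fixed array, and a single fluid antenna obtains the whole saving. Below the threshold, the worst-case loss is unbounded in the delay spread.

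Two questions remain open. The first is the exact exponent in (11) for $N\ge3$ and $L\ge2N+2$. The second is the size of the best constant in Theorem 1 for general angles.

## Appendix A: Proof of Lemma 1 and Theorem 1

### A. Finiteness

In case (i), (5) gives $\deg q\le m$. The polynomial $qq^*$ is then nonzero and has degree less than $L$, so it is a nonzero multiple of $R$. Hence $q$ divides $R$, which has finitely many divisors up to scalars.

In case (ii), the map $w(s)=e^{jds}$ is injective on the strip $|\operatorname{Re}s|<\pi/d$, which contains $[-1,1]$. Put

$$
V(t)=\prod_l\big(t-w(u_l)\big),\qquad \chi(s)=\frac{w'(s)U(s)}{V(w(s))}.
$$

The function $\chi$ is analytic and has no zeros in the strip. Below, congruences are modulo $U$ among functions analytic there.

By Hermite interpolation, there is a unique polynomial $b$ with $\deg b<L$ and $q\equiv\chi\, b(w)$, and it is nonzero. Deforming the contour in (4) into the strip and substituting $t=w(s)$ gives

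$$
h_q(nd)=\frac1{2\pi j}\oint\frac{t^nb(t)}{V(t)}\,dt,\qquad n\ge0, \tag{12}
$$

where the contour encloses all zeros of $V$. Condition (ii) therefore forces $\deg b\le m$.

Let $b^\dagger(t)=t^mb^*(1/t)$. Since $w^*=1/w$,

$$
qq^*\equiv\chi\chi^*w^{-m}\,(bb^\dagger)(w).
$$

Let $\tilde R\neq0$ be the unique polynomial of degree less than $L$ with $R\equiv\chi\chi^*w^{-m}\tilde R(w)$. The polynomial $bb^\dagger$ is nonzero and has degree less than $L$, so it is a nonzero multiple of $\tilde R$. Thus $b$ divides $\tilde R$, which proves Lemma 1.

### B. Uniformity

The profiles form a compact set. The set $\{(p,q):q\in\mathcal K_p\}$ is also compact, because the remainder modulo the monic polynomial $U$ is continuous in $(\mathbf u,q)$.

Let $F_\rho(\mathbf u,q,\omega)\ge0$ be continuous functions indexed by designs $\rho$. Suppose that every profile $p$ has a design with $F_\rho>0$ on $\mathcal K_p\times\Omega$. By compactness, the minimum of $F_\rho$ over that set is lower semicontinuous in $p$, with the value $+\infty$ if the set is empty. It therefore stays above a positive constant near $p$.

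A finite cover of the profiles now gives finitely many designs and a constant $c_0>0$. For every $p$, one of these designs satisfies $F_\rho\ge c_0$ on $\mathcal K_p\times\Omega$.

### C. One Fluid Antenna

For parts (a) and (b), add a path of zero gain if necessary, so that $L=2m+1$.

Given $p$, Lemma 1(i) yields finitely many nonzero entire functions $h_q$, up to scalars. Choose $r\in(0,W]$ so that none of them vanishes on $(0,\omega_+r]$. Then

$$
F_r=\sum_{k<m}|h_q^{(k)}(0)|+|h_q(\omega r)|
$$

is positive on $\mathcal K_p\times\Omega$. Subsection B gives a finite set $\mathcal R$ and a constant $c_0$.

For $\|q\|=1$, the derivatives of $h_q$ up to order $m$ are uniformly bounded on $[0,\omega_+W]$. For $k<m$, the $k$th forward difference quotient with step $\omega\delta$ therefore differs from $h_q^{(k)}(0)$ by $O(\delta)$. Its modulus is at most

$$
\Big(\frac{2}{\omega_-\delta}\Big)^k\max_{0\le n<m}|h_q(n\omega\delta)|.
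$$

Fix $\delta$ so that $m\delta<\min\mathcal R$ and the errors sum to at most $c_0/2$. Then $F_r\ge c_0$ implies

$$
\sum_{n<m}|h_q(n\omega\delta)|^2+|h_q(\omega r)|^2\ge c .
$$

Applying this to $q=q_\omega/\|q_\omega\|$ and using (6) proves (8). If $q_\omega=0$, both sides of (8) vanish.

### D. Two Fluid Antennas

Fix $p$. Let $\Sigma\subset\Omega\times\mathbb{CP}^{L-1}\times J\times J'$ consist of the points $(\omega,[q],r,r')$ such that $q\in\mathcal K_p$ and $h_q$ vanishes at $\omega r$, at $\omega r'$ and at $n\omega\delta$ for $0\le n<m$. This set is compact and semianalytic, so it is a finite union of analytic submanifolds [11].

For each $\omega$, Lemma 1(ii) leaves finitely many $[q]$, and each $h_q$ has finitely many zeros in a bounded interval. Hence $\Sigma$ has finitely many points over each $\omega$. On a submanifold of dimension at least two, the function $\omega$ would have an infinite level set. Thus $\dim\Sigma\le1$, and the projection of $\Sigma$ to $J\times J'$ has area zero.

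Any pair $(r,r')$ outside this projection gives a positive combined gain on $\mathcal K_p\times\Omega$. Subsection B and (6) prove part (b).

### E. Fixed Arrays

If $N<L$, take distinct angles and solve the $N$ linear equations $g(r_n,\omega_-)=0$ for some $\boldsymbol\alpha\ne0$. Then $S(\mathbf r,\omega_-)=0$, whereas $P(\omega_-)>0$ by (3).

Conversely, let $0<\delta<\min(\pi/\omega_+,W/L)$. Formula (12) holds for every $L$, and it shows that $h_q(n\omega\delta)=0$ for all $0\le n<L$ only if $q=0$. By compactness, $\sum_{n<L}|h_q(n\omega\delta)|^2\ge c\|q\|^2$ uniformly in $\mathbf u$ and $\omega$. Now apply (6). ∎

## Appendix B: Proof of Theorem 2

Let $a_l=|\alpha_l|$ and $\xi_i=2\pi i/n$. Let $\mathbf F_n$ be the $n\times L$ matrix with entries $n^{-1/2}e^{j\xi_i(l-1)}$. Each residue class modulo $n$ contains at most two path indices. Hence $\|\mathbf F_n\|\le\sqrt2$, and every $\mathbf z$ with $|z_l|=a_l$ satisfies

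$$
\|\mathbf F_n\mathbf z\|^2\ge Q_n:=\|\mathbf a\|^2-2\sum_{l\le L-n}a_la_{l+n}.
$$

As in the two-period theorem of Fine and Wilf [10], consider the graph on $\{1,\dots,L\}$ with edges $\{l,l+L/2\}$ and $\{l,l+N\}$. With $s=N-L/2$, its components are paths of the form

$$
l+L/2,\quad l,\quad l+s+L/2,\quad l+s,\quad\dots
$$

Each has at most $2k$ vertices, so the adjacency matrix $\mathbf A$ has norm at most $2\cos\frac\pi{2k+1}$. Since $Q_{L/2}+Q_N=2\|\mathbf a\|^2-\mathbf a^T\mathbf A\mathbf a$, one of the two arrays has

$$
Q_n\ge2\sin^2\!\Big(\frac{\pi}{4k+2}\Big)\|\mathbf a\|^2 .
$$

Now let $\omega=\omega_c(1+\gamma)$, where $|\gamma|\le\beta/2$. Up to unimodular row and column factors, the normalized steering matrix has entries

$$
(\mathbf F_n)_{il}\,e^{j\gamma(\xi_i-\pi)(l-1-L/2)}.
$$

Expanding the exponential shows that it differs from $\mathbf F_n$ by at most $\sqrt2(e^{\pi\beta L/4}-1)$ in operator norm. The triangle inequality gives (9). ∎

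## Appendix C: Proof of Lemma 2 and the Upper Bounds in Theorem 3

### A. Steering the Nulls

Choose distinct real numbers $v_l$ and put

$$
V(s)=\prod_l(s-v_l),\qquad b(s)=(1+js)^{L-N-1},\qquad z_l=\frac{j\,b(v_l)}{V'(v_l)} .
$$

Write $z_l=a_le^{j\theta_l^0}$ with $a_l>0$. For $f(\xi)=\sum_la_le^{j(\theta_l+v_l\xi)}$, consider the vector of divided differences

$$
\Phi(\boldsymbol\theta,\mathbf a,\mathbf v,\boldsymbol\xi)=\big(f[\xi_1],\,f[\xi_1,\xi_2],\dots,f[\xi_1,\dots,\xi_N]\big)\in\mathbb C^N .
$$

It is smooth, even at repeated nodes, and $\Phi=0$ implies $f(\xi_n)=0$ for every $n$. By the residue theorem, $\sum_lz_lv_l^k=0$ for $k<N$. Hence $\Phi=0$ at $(\boldsymbol\theta,\boldsymbol\xi)=(\boldsymbol\theta^0,\mathbf 0)$.

At this point, up to nonzero factors in each coordinate, the differential in $\boldsymbol\theta$ is

$$
\dot{\boldsymbol\theta}\mapsto\Big(\sum_l\dot\theta_lz_lv_l^k\Big)_{0\le k<N}.
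$$

The real functionals that annihilate its range correspond to the polynomials $A$ with $\deg A<N$ such that $A(v_l)b(v_l)$ is real for every $l$. Since $\deg(Ab)\le L-2$, this means $Ab=A^*b^*$. The polynomials $b$ and $b^*$ are coprime, so $b^*$ divides $A$.

If $L>2N$, then $\deg b^*\ge N$, and so $A=0$. The differential is onto. The implicit function theorem gives a smooth solution $\boldsymbol\theta$ of $\Phi=0$ for all $(\mathbf a,\mathbf v,\boldsymbol\xi)$ near the base point.

If $L=2N$, then $A\in\mathbb Rb^*$, and the differential has rank $2N-1$. Its kernel therefore consists of the constant vectors. Choose the nodes with $v_{-i}=-v_i$, which gives $z_{-i}=\overline{z_i}$, and restrict to phases with $\theta_{-i}=-\theta_i$. Now $f$ is real, so $\Phi$ takes values in $\mathbb R^N$. Its differential in the $N$ free phases is injective, hence invertible. The implicit function theorem again gives a smooth solution for all small $\boldsymbol\xi$.

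In both cases, take $\mathbf u=\kappa\mathbf v$ and $\boldsymbol\xi=\kappa\mathbf x$ for a sufficiently small $\kappa>0$. This proves Lemma 2.

### B. Choosing the Delays

It suffices to use $2N$ paths. Take the channel of Lemma 2 with $\alpha_l=a_l$. By (3), its peak gain is bounded below for all delays.

Let $\ell$ bound the derivatives of $\omega\mapsto\phi_i(\omega\mathbf r)$ over all $i$ and $\mathbf r$. For $\rho\ge1$, put

$$
t_1=\max(2\ell,4\pi/B),\qquad t_i=t_1\rho^{\,i-1},\qquad \tau_{\pm i}=t_N\pm t_i .
$$

Fix any placement $\mathbf r$. The function $\psi_i(\omega)=\omega t_i-\phi_i(\omega\mathbf r)$ has derivative in $[t_i/2,3t_i/2]$. It therefore meets $2\pi\mathbb Z$ on every closed interval in $\Omega$ of length at least $4\pi/t_i$.

Starting from $\Omega_1=\Omega$, choose a closed interval $\Omega_{i+1}\subset\Omega_i$ of length $4\pi/(\rho t_i)$ that contains such a point. On $\Omega_{N+1}$, every $\psi_i$ is within $6\pi/\rho$ of $2\pi\mathbb Z$. The common phase $\omega t_N$ does not affect $|g|$, so (10) gives

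$$
|g(r_n,\omega)|\le6\pi\|\mathbf a\|_1/\rho\qquad\text{for all }n\text{ and all }\omega\in\Omega_{N+1}.
$$

For $N\ge2$ and large $T$, take $\rho=(\tau_{\max}/(2t_1))^{1/(N-1)}$. This proves the upper bound in (11), since bounded $T$ is covered by $\eta\le1$. For $N=1$, a point with $\psi_1\in2\pi\mathbb Z$ is an exact null.

### C. Two Antennas

For $T\ge2(m-1)$, put $t=\tau_{\max}/2$ and $t'=2\pi/B$, and take

$$
g(r,\omega)=\big(1-e^{j\omega(t+r/2)}\big)\big(1-e^{j\omega(t'+r/(2m))}\big)^{m-1}.
$$

This channel has $2m$ paths with delays in $[0,\tau_{\max}]$. Its direction cosines $k/(2m)$, $0\le k<2m$, are distinct, so (3) applies.

Given $(r_1,r_2)$, the second factor vanishes at $(r_2,\omega_0)$ for some $\omega_0\in\Omega$. The first vanishes at $(r_1,\omega)$ for some $\omega\in\Omega$ with $|\omega-\omega_0|\le2B/T$. At that frequency,

$$
g(r_1,\omega)=0,\qquad|g(r_2,\omega)|\le2\big(2B(t'+W)/T\big)^{m-1}.
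$$

Hence $\eta(2,L,T)\le CT^{-2(m-1)}$. ∎

## Appendix D: Proof of the Lower Bound in Theorem 3

### A. Preliminaries

Assume $2\le N\le m$, pad the channel so that $L=2m+1$, and put $\sigma=(N-1)^2/(m-1)$. We use three known facts.

1. *Elimination* [12]: A system of bihomogeneous equations of given degrees has a solution in a product of two complex projective spaces if and only if certain polynomials in its coefficients all vanish.
2. *Sublevel sets* [13]: If $f$ is real and smooth on an interval, $k\ge1$ and $|f^{(k)}|\ge\mu>0$, then $\{|f|\le\varepsilon\}$ has length at most $C_k(\varepsilon/\mu)^{1/k}$.
3. *Zeros* [14]: A sum of $\nu$ exponentials $b_ie^{\lambda_iz}$ with $|\lambda_i|\le\Lambda$, if not identically zero, has at most $3(\nu-1)+4\Lambda D$ zeros in a disc of radius $D$.

### B. Bounding the Multiplicities

Fix a profile $p$. Say that a function *vanishes on* $\mathbf x\in\mathbb C^{m+1}$ if it vanishes at each entry to at least the multiplicity of that entry. For $h_q$, this means that $m+1$ divided differences vanish. These are linear in $q$, with coefficients entire in $\mathbf x$.

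Let $Z$ be the set of $\mathbf x$ for which there are nonzero $q,\tilde q$ of degree less than $L$ such that

$$
(q\tilde q\bmod U)\in\mathbb CR,\qquad h_q\text{ vanishes on }\mathbf x,\qquad h_{\tilde q}\text{ vanishes on }-\mathbf x .
$$

By Fact 1, $Z$ is the common zero set of a family of entire functions. It contains every real $\mathbf x$ on which some $h_q$ with $q\in\mathcal K_p$ vanishes. Indeed, one can take $\tilde q=q^*$, since $h_{q^*}(-x)=\overline{h_q(x)}$ for real $x$.

If $(0,\dots,0,x)\in Z$, then $q$ and $\tilde q$ have degree at most $m$ by (5). As in Lemma 1, $q$ divides $R$, which leaves only countably many $x$. Hence there is an entire function $E$ that vanishes on $Z$ and satisfies $E(0,\dots,0,x)\not\equiv0$.

On $\mathbb C^N$, define

$$
\mathcal E(\mathbf x)=\prod_{n<n'}(x_n-x_{n'})\ \prod_{n=1}^N\ \prod_{i_1,\dots,i_m\ne n}E(x_{i_1},\dots,x_{i_m},x_n),
$$

where the indices $i_1,\dots,i_m$ may repeat. No factor is identically zero, so we can choose $\mathbf x\in(0,1)^N$ with $\mathcal E(\mathbf x)\ne0$. The entire function $t\mapsto\mathcal E(t\mathbf x)$ has no zeros on some interval $(0,t_0]$. A small multiple $\mathbf r^0\in(0,W)^N$ of $\mathbf x$ therefore satisfies $\mathcal E(\omega\mathbf r^0)\ne0$ throughout $\Omega$.

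For $q\in\mathcal K_p$ and $\omega\in\Omega$, let $k_n$ be the order of vanishing of $h_q$ at $\omega r_n^0$. If all $k_n\ge1$, the choice of $\mathbf r^0$ forces $\sum_{i\ne n}k_i\le m-1$ for every $n$. In that case the Cauchy–Schwarz inequality gives

$$
\sum_{i\ne n}\frac1{k_i}\ge\sigma\qquad\text{for every }n. \tag{13}
$$

### C. Fades at One Frequency

We claim that there are a neighborhood $\mathcal U$ of $p$, a box $\prod_nJ_n\subset(0,W)^N$ around $\mathbf r^0$, and constants $C_p,\varepsilon_p>0$ with the following property. For $p'\in\mathcal U$, $q\in\mathcal K_{p'}$, $\omega\in\Omega$ and $\varepsilon\le\varepsilon_p$, put

$$
A_n=\{r\in J_n:|h_q(\omega r)|\le\varepsilon\},
$$

where $h_q$ is formed with the angles of $p'$. Then either some $A_n$ is empty, or

$$
\prod_{i\ne n}|A_i|\le C_p\,\varepsilon^\sigma\qquad\text{for every }n. \tag{14}
$$

To prove this, fix $(q,\omega)\in\mathcal K_p\times\Omega$ and its orders $k_n$. For each $n$, the real or imaginary part of $\partial_r^{k_n}h_q(\omega r)$ is bounded away from zero near $(\mathbf u,q,\omega,r_n^0)$. If $k_n=0$, this makes $A_n$ empty for small $J_n$ and $\varepsilon$. If all $k_n\ge1$, Fact 2 and (13) give (14).

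Finitely many of these neighborhoods cover $\{\mathbf u\}\times\mathcal K_p\times\Omega$. By the compactness in Appendix A-B, they also cover the corresponding set for every $p'$ near $p$. Intersecting their boxes proves the claim.

### D. Fades Across the Band

Take a channel with a profile in $\mathcal U$ and $\min_\omega P(\omega)>0$, so that $q_\omega\ne0$ on $\Omega$. Put

$$
f_r(\omega)=|g(r,\omega)|^2-\varepsilon^2\|q_\omega\|^2 .
$$

This is a sum of at most $2L^2$ exponentials with frequencies at most $\tau_{\max}+2W$ in modulus. Let $\mathcal Z(r)$ consist of $\omega_-$ and, if $f_r\not\equiv0$, the zeros of $f_r$ in $\Omega$. Fact 3 gives $|\mathcal Z(r)|\le CT$.

Call $\mathbf r\in\prod_nJ_n$ *bad* if some $\omega\in\Omega$ has $f_{r_n}(\omega)\le0$ for all $n$. Consider the least such $\omega$. Unless it is $\omega_-$, some $f_{r_n}$ is positive at points approaching it from the left. In either case, it belongs to $\mathcal Z(r_n)$ for some $n$.

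Fix $n$, $r_n$ and a frequency in $\mathcal Z(r_n)$. By Subsection C, the choices of the other coordinates that are bad at this frequency have measure at most $C_p\varepsilon^\sigma$. By Fubini's theorem, the bad placements have measure at most $C_p'T\varepsilon^\sigma$.

For $\varepsilon=c_pT^{-1/\sigma}$ with $c_p$ small, this is less than the volume of the box. Some placement therefore satisfies $S(\mathbf r,\omega)\ge\varepsilon^2\|q_\omega\|^2$ on all of $\Omega$. Finitely many neighborhoods $\mathcal U$ cover the profiles, so (6) gives $\eta(N,L,T)\ge cT^{-2/\sigma}$. ∎

## Appendix E: Proof of Theorem 4

### A. Full Diversity

Since $\Pr\{\|\boldsymbol\alpha\|^2<x\}\le x^L$, it suffices to show that $\Gamma_N(g)\ge c'_{\mathbf u}\|\boldsymbol\alpha\|^2$ for all delays, with $c'_{\mathbf u}>0$. For $N>L/2$, this follows from (3) and (8).

Let $L=2N$, so that $N\ge2$. Fix a unit vector $\mathbf a$ of magnitudes. For $0<d<\pi$, put $w_l=e^{jdu_l}$ and $V(t)=\prod_l(t-w_l)$. Suppose that $|z_l|=a_l$ and $\sum_lz_lw_l^n=0$ for $0\le n<N$. Then

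$$
\sum_l\frac{z_l}{t-w_l}=\frac{b(t)}{V(t)},\qquad\deg b\le N-1,\qquad b(w_l)=z_lV'(w_l).
$$

The polynomial $b(t)\,t^{N-1}b^*(1/t)$ has degree at most $L-2$. The residues of its quotient by $V$ therefore sum to zero. After conjugation, this reads

$$
G(d):=\sum_la_l^2\,w_l^{1-N}\prod_{k\ne l}(w_l-w_k)=0 .
$$

Regard $G$ as a Laurent polynomial in the $w_l$. The monomial $w_l^N$ has coefficient $a_l^2$, because the other summands have degree at most one in $w_l$. By rational independence, distinct monomials are distinct exponentials in $d$. Thus $G$ is a nonzero entire function of $d$, and it has no zeros on some interval $(0,d_0]$ with $d_0<\pi$.

A uniform array with spacing $\min(d_0/\omega_+,W/N)$ consequently has positive gain for all path phases and all $\omega\in\Omega$. Its minimum gain is continuous in $\mathbf a$. A finite cover of the nonnegative part of the unit sphere gives the required constant.

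### B. Outage Floor

Choose a nonempty open product set $\mathcal O_u\times\mathcal O_a$ inside the open set of Lemma 2. Let $\mathbf u\in\mathcal O_u$, and let $p_0>0$ be the probability that $(|\alpha_l|)_l\in\mathcal O_a$. Condition on this event.

Write $\boldsymbol\tau=\tau_{\max}\mathbf t$, where $\mathbf t$ is uniform on $[0,1]^L$. Almost surely, its entries are rationally independent. By Kronecker's theorem, for every $\nu>0$ there is $s_0$ such that $\{s\mathbf t:0\le s\le s_0\}$ is $\nu$-dense in the maximum norm modulo $2\pi$. The same holds for every translate of this segment.

For large $\tau_{\max}$ and any placement $\mathbf r$, there is therefore an $\omega\in[\omega_-,\omega_-+s_0/\tau_{\max}]\subset\Omega$ at which each phase $\arg\alpha_l+\omega\tau_l$ is within $\nu$ of $\phi_l(\omega_-\mathbf r)$ modulo $2\pi$. By (10),

$$
|g(r_n,\omega)|\le\|\boldsymbol\alpha\|_1\big(\nu+Ws_0/\tau_{\max}\big)\qquad\text{for all }n .
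$$

This bound is uniform in $\mathbf r$, so $\Gamma_N(g)\to0$ almost surely on the conditioning event. Fatou's lemma completes the proof. ∎

## References

[1] X. Dong, K. Wan, S. Li, R. C. Qiu, and G. Caire, "Frequency-space channel estimation and spatial equalization in wideband fluid antenna system," arXiv:2503.02004, 2025.

[2] K.-K. Wong, A. Shojaeifard, K.-F. Tong, and Y. Zhang, "Fluid antenna systems," *IEEE Trans. Wireless Commun.*, vol. 20, no. 3, pp. 1950–1962, 2021.

[3] L. Zhu, W. Ma, and R. Zhang, "Modeling and performance analysis for movable antenna enabled wireless communications," *IEEE Trans. Wireless Commun.*, vol. 23, no. 6, pp. 6234–6250, 2024.

[4] L. Zhu, W. Ma, Z. Xiao, and R. Zhang, "Performance analysis and optimization for movable antenna aided wideband communications," arXiv:2401.08974, 2024.

[5] H. Hong et al., "Fluid antenna system empowering 5G NR," arXiv:2503.05384, 2025.

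[6] A. Irshad, E. Björnson, A. Kosasih, and V. Petrov, "Performance evaluation of movable antenna arrays in wideband multi-user MIMO systems," arXiv:2603.22506, 2026.

[7] H. Steyskal, "Simple method for pattern nulling by phase perturbation," *IEEE Trans. Antennas Propag.*, vol. 31, no. 1, pp. 163–166, 1983.

[8] M. Wax, "On unique localization of constrained-signal sources," *IEEE Trans. Signal Process.*, vol. 40, no. 6, pp. 1542–1547, 1992.

[9] A. Walther, "The question of phase retrieval in optics," *Optica Acta*, vol. 10, no. 1, pp. 41–49, 1963.

[10] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, pp. 109–114, 1965.

[11] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, pp. 5–42, 1988.

[12] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*. Springer, 1976.

[13] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, no. 4, pp. 981–1015, 1999.

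[14] R. Tijdeman, "On the number of zeros of general exponential polynomials," *Indag. Math.*, vol. 33, pp. 1–7, 1971.
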